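# What Federated LoRA Converges To: Implicit Personalization and a Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Low-Rank Adaptation (LoRA) loses accuracy on non-IID data, while full fine-tuning is comparatively stable. We determine the long-run behavior of its basic form, in which clients run SGD and the server averages the two factors. The result holds with high probability, at every rank, for smooth strongly convex client losses satisfying a generic disagreement condition, provided the initial factor and the number of local steps are large enough. Let $h_k$ be the total local step size in round $k$. If $h_k$ decays more slowly than $k^{-1/2}$, then (i) the adapter subspace approaches the stationary set of a *personalized* objective, and (ii) the global model approaches the *one-shot average* of the clients' own optima in that subspace. For almost every problem with enough clients, the iterates therefore stay away from every stationary point of the global objective, even when the step size vanishes. The threshold $k^{-1/2}$ is sharp up to a constant. Faster decay restores stationarity, and so does a server-side normalization that leaves the model unchanged.

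## 1 Introduction

LoRA (Hu et al., 2022) fine-tunes a pretrained weight matrix through a low-rank update $W=BA$. In federated learning (FL), the simplest protocol trains both factors locally and averages each at the server (Zhang et al., 2024). This is cheap, but it is fragile under data heterogeneity.

Peng et al. (2026) report that the gap to full fine-tuning (FFT) widens with heterogeneity, and that client training loss can fall while the global model stagnates. They study this through with-high-probability (W.H.P.) containment of trajectories, and attribute it to the geometry of low-rank updates and to unsynchronized optimizer states. Their bounds control deviations within a round, and they leave end-to-end guarantees for future work. The underlying question is: *where does federated LoRA go?*

We answer this for factor averaging with local SGD, which has no optimizer state and never exceeds rank $r$. Two coupled effects determine the outcome.

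**(1) Factor growth.** Averaging converts client disagreement into growth of $A$, until $AA^\top\asymp\sqrt k\,I$ in round $k$. The product $BA$ stays bounded. Since $AA^\top$ multiplies the learning rate of $B$, a round of nominal length $h_k$ has effective length $h_k\sqrt k$.

**(2) Implicit personalization.** When $h_k\sqrt k$ is large, each client nearly solves its own problem within the row space of $A$. Writing $P$ for the projector onto that space, the algorithm then descends

$$\sum_i p_i\min_{W=WP}F_i(W)\qquad\text{instead of}\qquad \min_{W=WP}\sum_i p_iF_i(W),$$

and it outputs the average of the clients' minimizers.

Theorem 4.2 proves both statements over an infinite horizon, without assuming bounded iterates. Theorem 4.3 shows that the resulting failure is generic. Theorem 5.1 gives the other side of the threshold and a remedy. The main difficulty is that the $r$ directions of $A$ grow at different rates, so some may be fully personalized while others barely move. Our estimates must therefore be uniform in the condition number of $A$.

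## 2 Related Works

For strongly convex FFT, the bias caused by local steps vanishes with the step size (Charles & Konečný, 2021; Mangold et al., 2024). One round contracts the mean-square error by $1-\Omega(h_k)$ and adds $O(h_k^2)$ (cf. Karimireddy et al., 2020). Hence FedAvg converges whenever $h_k\to0$ and $\sum_k h_k=\infty$. One-shot averaging (Zhang et al., 2013) is the opposite extreme of unlimited local training.

Work on federated LoRA has mostly addressed the difference between a product of averages and an average of products (Sun et al., 2024; Wang et al., 2024). Chen et al. (2026) emphasize that factor averaging depends on the choice of factorization. Zhang et al. (2026) align the factors by rotations and prove convergence bounds assuming bounded factors. Theorem 4.2 shows that no bound on the factors can be uniform in time for slowly decaying schedules.

The closest result is that of Collins et al. (2022), who showed that local updates let FedAvg recover a shared linear representation. Yüksel et al. (2024) proved a related result for the meta-learning method FO-ANIL, including growth of the representation to the scale set by the inner step size. In both, all client optima lie in one low-dimensional subspace that the model can represent, so that subspace is optimal for both objectives above. We study the case where the objectives conflict. Collins et al. need only two local steps, whereas we need many.

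**Table 1: Limit results for factorized models with local adaptation.** Here $\eta$ is the local step size.

| Work | Client losses | Client optima | Step size | Factor scale |
|---|---|---|---|---|
| Collins et al. (2022) | isotropic quadratic | in a common subspace | constant | initialized at $\eta AA^\top\approx I$ |
| Yüksel et al. (2024) | isotropic quadratic | centered and isotropic in a common subspace | constant | emerges |
| This paper | smooth, strongly convex | generic | may vanish | emerges |

Gradient flow conserves $AA^\top-B^\top B$ (Arora et al., 2018; Du et al., 2018), and Kunin et al. (2021) study how discrete steps break such laws. We apply this viewpoint to server averaging. Our use of Sard's theorem follows stochastic approximation theory (Benaïm, 1999).

## 3 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. There are $M$ clients with weights $p_i>0$ summing to one. Set $\operatorname{Av}Z_i=\sum_ip_iZ_i$ and

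$$\operatorname{Cov}(Z_i)=\operatorname{Av}\,(Z_i-\bar Z)^\top(Z_i-\bar Z),\qquad \bar Z=\operatorname{Av}Z_i.$$

For vectors, $\operatorname{sd}(z_i)=(\operatorname{Av}|z_i-\bar z|^2)^{1/2}$. The set of rank-$r$ orthogonal projectors on $\mathbb R^n$ is $\mathrm{Gr}$.

**Problem Setup.** Client $i$ has a loss $F_i(W)$, where $W\in\mathbb R^{m\times n}$ is the update to the pretrained weights. The global objective is $f=\operatorname{Av}F_i$. We write $W=BA$ with $B\in\mathbb R^{m\times r}$, $A\in\mathbb R^{r\times n}$ and $r\le n$. All clients participate in every round.

**Definition 3.1 (Local Training Operator).** In round $k$, client $i$ starts from the server factors $(B_k,A_k)$ and takes $T_k$ steps

$$(B,A)\leftarrow(B-\eta_kGA^\top,\;A-\eta_kB^\top G),\qquad G=\nabla F_i(BA)+\xi,$$

where $\xi$ is mini-batch noise. Its final factors are $(B^{i,k}_T,A^{i,k}_T)$, with product $W^{i,k}_T$.

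**Definition 3.2 (Server Aggregation Operator).** The server sets $B_{k+1}=\operatorname{Av}B^{i,k}_T$ and $A_{k+1}=\operatorname{Av}A^{i,k}_T$.

As usual, $B_0=0$. Let $W_k=B_kA_k$, and let $P_k$ be the projector onto the row space of $A_k$. The schedule $(\eta_k,T_k)$ is deterministic, and $h_k=\eta_kT_k$.

**Assumptions.**

**Assumption 3.3 (Smooth, strongly convex losses).** Each $F_i$ is $C^\infty$, with $\mu I\preceq\nabla^2F_i\preceq LI$ and $\mu>0$.

**Assumption 3.4 (Bounded noise).** Each $\xi$ has conditional mean zero given the past, and $|\xi|\le\sigma$.

The last assumption says that clients still disagree in every adapter direction after personalizing some of them. Take $U\in\mathbb R^{r\times n}$ with orthonormal rows, $X\in\mathbb R^{m\times r}$ and $0\le s\le r$. Put $f_i(X)=F_i(XU)$. Let $X_i^{(s)}$ minimize $f_i$ among matrices whose first $s$ columns equal those of $X$.

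**Assumption 3.5 (Client disagreement).** For all such $U,X,s$ and every unit vector $z\in\mathbb R^r$:

- (a) if $z$ is supported on the last $r-s$ coordinates, the vectors $X_i^{(s)}z$ are not all equal;
- (b) if $z$ is supported on the first $s$ coordinates, the vectors $\nabla f_i(X_i^{(s)})z$ are not all equal.

For $F_i=\frac12|W-W_i^\star|^2$, this is exactly $\operatorname{Cov}(W_i^\star)\succ0$. Theorem 4.3 shows that it holds generically when there are enough clients.

Fix a failure probability $\delta\in(0,1)$ and define

$$a_k=\|A_0\|^2+\sqrt k,\qquad \nu_k=\frac{1+\sigma\sqrt{2\log(4M(k+1)^2/\delta)}}{\sqrt{T_k}},\qquad \omega_k=(1+h_ka_k)\nu_k.$$

**Definition 3.6 (Admissible run).** A run is *admissible* if

$$A_0A_0^\top\succeq\lambda^\circ I,\qquad \sum_kh_k=\infty,\qquad h_k\le c^\circ\ \text{ and }\ \omega_k\le c^\circ\quad\text{for all }k.$$

Here $\lambda^\circ\ge1$ is a sufficiently large constant and $c^\circ<1$ a sufficiently small one. These and all constants $c,C>0$ depend only on the *problem* $((F_i,p_i)_i,r,\sigma)$, not on $A_0$, $\delta$ or the schedule.

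The condition on $\omega_k$ asks for enough local steps. The condition on $A_0$ says that the desired update is small relative to the initial factor. Indeed, replacing $F_i$ by $\epsilon^2F_i(\cdot/\epsilon)$, and rescaling the noise and step sizes, replaces $\lambda^\circ$ by $\epsilon\lambda^\circ$.

## 4 A W.H.P. Limit Theorem for Factor Averaging

**Why track the imbalance?** Local training nearly conserves the matrix $D_k=A_kA_k^\top-B_k^\top B_k$. Aggregation does not.

**Lemma 4.1 (Imbalance identity).** Let $\Delta A_t,\Delta B_t$ be a client's increments in round $k$. Then

$$D_{k+1}-D_k=\operatorname{Cov}(B_T^{i,k})-\operatorname{Cov}\big((A_T^{i,k})^\top\big)+\operatorname{Av}\sum_{t<T_k}\big(\Delta A_t\Delta A_t^\top-\Delta B_t^\top\Delta B_t\big).$$

*Proof.* In a local step, the terms linear in $\eta_k$ are the same for $AA^\top$ and $B^\top B$, so they cancel. Averaging subtracts the corresponding covariance from each Gram matrix. ∎

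When $A$ is large, clients move mainly in $B$. The first term then dominates, which makes $A$ larger still.

### 4.1 Implicit Personalization

For $P\in\mathrm{Gr}$, define the personalized models, their one-shot average and the personalized objective:

$$W_i(P)=\arg\min_{W=WP}F_i(W),\qquad \bar W(P)=\operatorname{Av}W_i(P),\qquad \Psi(P)=\operatorname{Av}F_i(W_i(P)).$$

Methods with private heads minimize $\Psi$ by design (Collins et al., 2021). Its gradient norm is

$$\mathcal G_\Psi(P)=\big|\operatorname{Av}W_i(P)^\top\nabla F_i(W_i(P))\big|.$$

**Theorem 4.2 (Limit of factor averaging).** Suppose Assumptions 3.3–3.5 hold, the run is admissible, and the schedule decays slowly:

$$0\le h_{k+1}^{-2}-h_k^{-2}\le c^\circ\qquad\text{for all }k.\tag{1}$$

Put $\kappa_k=1/(h_k\sqrt k)+h_k\sqrt k\,\nu_k$. With probability at least $1-\delta$, the following hold.

1. All server and client models satisfy $|W|\le C$. For all large $k$,
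$$c\sqrt k\,I\preceq A_kA_k^\top\preceq C\sqrt k\,I.$$
2. For each $\varepsilon>0$ there is $\kappa(\varepsilon)>0$, depending only on $\varepsilon$ and the problem, such that if $\limsup_k\kappa_k\le\kappa(\varepsilon)$, then each of
$$\mathcal G_\Psi(P_k),\qquad |W_k-\bar W(P_k)|,\qquad \max_i|W_T^{i,k}-W_i(P_k)|$$
has limit superior at most $\varepsilon$. In particular, all three tend to zero if $\kappa_k\to0$.

The proof is in Appendix A. It also shows that the personalized regime begins by the time $\sum_{l<k}h_l^2$ reaches $C\log(1/h_0)$.

With exact gradients, the theorem covers a fixed number $T$ of local steps and the usual schedule $\eta_k=\gamma/(T\sqrt{k+k_0})$. For a given $\varepsilon$, take $\gamma$ large, and then $T$ and $k_0$ large. With noise, $T_k$ of order $\log k$ suffices.

By part 2, $\Psi(P_k)$ is approximately the training loss that clients report at the end of a round. The algorithm thus makes this reported loss stationary, whatever happens to the global model.

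### 4.2 Generic Inconsistency

We measure stationarity for the global objective by

$$\mathcal G_f(W,P)=|\nabla f(W)P|+|W^\top\nabla f(W)|.$$

When $A_k$ has full row rank, $\mathcal G_f(W_k,P_k)=0$ exactly when $(B_k,A_k)$ is a stationary point of $f(BA)$.

**Theorem 4.3 (Failure is generic).** Let $r<n$ and $(M-1)m\ge r(m+n)$. Fix any losses $F_i^0$ satisfying Assumption 3.3, and put $F_i=F_i^0-\langle\Theta_i,\cdot\rangle$. For Lebesgue-almost every $(\Theta_1,\dots,\Theta_M)$:

1. Assumption 3.5 holds.
2. There is $\kappa>0$ such that every run as in Theorem 4.2 with $\limsup_k\kappa_k\le\kappa$ satisfies, with probability at least $1-\delta$,
$$\liminf_k\mathcal G_f(W_k,P_k)\ge\kappa,\qquad \liminf_kf(W_k)\ge\min_{\operatorname{rank}W\le r}f(W)+\kappa.$$

The proof is in Appendix B. For square matrices, $M\ge2r+1$ clients suffice. For quadratic losses, the statement covers any fixed Hessians and almost every choice of client optima. The gap is measured against the best rank-$r$ model, so it is not a lack of capacity.

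## 5 Restoring the Global Objective

There are two ways to keep the effective round length small. One is to decrease the step size faster than $AA^\top$ can grow. The other is to remove the growth at the server.

**Theorem 5.1 (Two remedies).** Suppose Assumptions 3.3–3.5 hold, the run is admissible, and either

- (a) $h_ka_k\le c^\circ$ for all $k$; or
- (b) $h_k\to0$, and before each round the server replaces $(B,A)$ by $(B(AA^\top)^{1/2},(AA^\top)^{-1/2}A)$.

Then $\liminf_k\mathcal G_f(W_k,P_k)=0$ with probability at least $1-\delta$.

The proof is in Appendix C. Server-side orthonormalization was used for private FL by Lee et al. (2025). It preserves $W$, the rank constraint and the product-of-averages rule. Part (b) therefore identifies factor growth as the cause of the failure in Theorem 4.3.

**Table 2: The threshold for $h_k=\gamma(k+k_0)^{-\alpha}$, with $k_0$ and $T_k$ large enough.** In every row, FFT converges to the minimizer of $f$, and normalized LoRA has $\liminf\mathcal G_f=0$.

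| Schedule | Plain factor averaging |
|---|---|
| $0<\alpha<1/2$ | personalized limit; generically $\liminf\mathcal G_f>0$ |
| $\alpha=1/2$, $\gamma$ large | within $\varepsilon$ of that limit; generically $\liminf\mathcal G_f>0$ |
| $\alpha=1/2$, $\gamma$ small | $\liminf\mathcal G_f=0$ |
| $1/2<\alpha\le1$ | $\liminf\mathcal G_f=0$ |

## 6 A Worked Example

**Least squares.** For $F_i=\frac12|W-W_i^\star|^2$ we have $W_i(P)=W_i^\star P$. The stationary subspaces of $\Psi$ are the invariant subspaces of the second moment $\operatorname{Av}W_i^{\star\top}W_i^\star$. The global optimum, however, is the mean $W^\star=\operatorname{Av}W_i^\star$.

Take $m=n$, $v=n^{-1/2}(1,\dots,1)^\top$ and $W^\star=vv^\top$. Let $J$ be diagonal with distinct entries in $(1,2]$, and take two equally weighted clients with optima $W^\star\pm(J-vv^\top)^{1/2}$. Assumption 3.5 holds and the second moment equals $J$. Every stationary $P$ is therefore a coordinate projector. If $\kappa_k\to0$, Theorem 4.2 gives

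$$\frac{f(0)-f(W_k)}{f(0)-\min f}\longrightarrow\frac rn.$$

A rank-one adapter would attain the full improvement. Factor averaging retains only what a frozen random $A$ attains on average.

**Practical takeaway.** The quantity to monitor is $\eta_kT_k\|A_k\|^2$. A small learning rate does not by itself keep local training short.

## 7 Conclusions and Future Work

Under slowly decaying step sizes, factor averaging becomes one-shot averaging in a subspace chosen for personalization. This holds for generic strongly convex problems, and it stops holding below the $k^{-1/2}$ threshold.

The analysis concerns one adapted matrix, full participation, a large initial factor and SGD without weight decay. Its constants are not explicit and may grow quickly with $r$. It does not identify which stationary subspace is selected, or what happens for intermediate $\gamma$ at $\alpha=1/2$. Small initializations, adaptive optimizers and nonconvex networks remain open.

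## Impact Statement

This work is theoretical and reports no experiments. It suggests that client-reported training loss can be a misleading measure of a shared model's quality.

## A Proof of Theorem 4.2

Throughout, $O(x)$ denotes a quantity of norm at most $Cx$. The constants never depend on $\lambda^\circ$ or $c^\circ$, which are chosen last. Condition (1) is first used in Lemma A.5.

### A.1 A W.H.P. noise envelope

Let $S_t$ be the sum of a client's first $t$ noise terms in a round. A Hilbert-space martingale with increments bounded by $\sigma$ satisfies

$$\mathbb P\Big(\max_{t\le T}|S_t|\ge u\Big)\le2e^{-u^2/(2T\sigma^2)}$$

(Pinelis, 1994, Theorem 3.5). Assign failure probability $\delta/(2M(k+1)^2)$ to each client in round $k$. Then, with probability at least $1-\delta$,

$$|S_t|\le T_k\nu_k\qquad\text{for all clients, all rounds }k\text{ and all }t\le T_k.\tag{2}$$

The rest of Appendix A is deterministic on this event.

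### A.2 Stability for arbitrarily ill-conditioned preconditioners

Let $D=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$, with $0<\lambda_1\le\dots\le\lambda_q$ and $q\le r$. For $Y\in\mathbb R^{m\times q}$ with columns $y_j$, define the seminorms

$$[Y]_j^2=\sum_{j'\ge j}\frac{\lambda_j}{\lambda_{j'}}|y_{j'}|^2.$$

They satisfy $|y_j|\le[Y]_j\le|Y_{\ge j}|$, where subscripts such as $\ge j$ select columns.

**Lemma A.1.** Consider the step $Y^+=Y-\eta(\nabla\varphi(Y)+e)D$, where $\varphi$ is $\mu$-strongly convex and $L$-smooth, $\eta\lambda_q\le1/(2L)$, and $|\nabla\varphi(0)|+|e|\le g$.

(a) With $\rho_j=\eta\mu\lambda_j/2$,
$$[Y^+]_j^2\le(1-\rho_j)[Y]_j^2+\frac{6\rho_j}{\mu^2}\big(g+L|Y_{<j}|\big)^2.$$

(b) Suppose several sequences start at $Y_0$ and take such steps with common step sizes, each with its own $\varphi$ and errors. At any time they may be replaced by a convex combination of their current values. After total step size $H$,
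$$|Y|\le\Gamma\big(g+|Y_0|e^{-\mu\lambda_1H/8}\big),$$
where $\Gamma$ depends only on $\mu,L,r$.

*Proof.* (a) Write $(\nabla\varphi(Y)+e)_{\ge j}=u+w$, where

$$u=\nabla_{\ge j}\varphi(Y_{<j},Y_{\ge j})-\nabla_{\ge j}\varphi(Y_{<j},0).$$

Then $|w|\le g+L|Y_{<j}|$. Strong convexity and cocoercivity give $\langle u,Y_{\ge j}\rangle\ge\max\{\mu|Y_{\ge j}|^2,|u|^2/L\}$. Hence

$$\begin{aligned}
\frac{[Y^+]_j^2-[Y]_j^2}{\lambda_j}
&\le-2\eta\langle u+w,Y_{\ge j}\rangle+\frac\eta L\big(|u|^2+|w|^2\big)\\
&\le-\frac{\eta\mu}2|Y_{\ge j}|^2+\frac{3\eta}\mu|w|^2.
\end{aligned}$$

Now use $|Y_{\ge j}|\ge[Y]_j$.

(b) Define $\Gamma_j=\max\{1,\,24\mu^{-2}(1+L^2\sum_{j'<j}\Gamma_{j'})\}$ and $\mathcal R(H)=g^2+|Y_0|^2e^{-\mu\lambda_1H/4}$. We claim that $[Y]_j^2\le\Gamma_j\mathcal R(H)$ for all $j$. This holds initially and is preserved by convex combinations. If it holds before a step, then $6\mu^{-2}(g+L|Y_{<j}|)^2\le\Gamma_j\mathcal R(H)/2$. By (a),

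$$[Y^+]_j^2\le(1-\rho_j/2)\Gamma_j\mathcal R(H)\le\Gamma_j\mathcal R(H+\eta).$$

This proves the claim. Take $\Gamma^2=\sum_{j\le r}\Gamma_j$. ∎

### A.3 Containment

**The frame of round $k$.** Suppose $D_k\succ0$. The algorithm commutes with $(B,A)\mapsto(BO^\top,OA)$ for orthogonal $O$. We may therefore assume that $D:=D_k=\operatorname{diag}(\lambda_1\le\dots\le\lambda_r)$. Keeping $D$ fixed, express the iterates of round $k$ and later rounds as

$$X=BD^{1/2},\qquad V=D^{-1/2}A.$$

Then $W=XV$, the server averages $X$ and $V$, and a local step is

$$X_{t+1}=X_t-\eta G_tV_t^\top D,\qquad V_{t+1}=V_t-\eta D^{-1}X_t^\top G_t.\tag{3}$$

Write $(\bar X_l,\bar V_l)$ for the server iterate at round $l$. The definition of $D$ gives $\bar V_k\bar V_k^\top=I+D^{-1}\bar X_k^\top\bar X_kD^{-1}$, so $|\bar X_k|\le|W_k|$. The matrix $U=(\bar V_k\bar V_k^\top)^{-1/2}\bar V_k$ has orthonormal rows and satisfies

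$$U^\top U=P_k,\qquad|\bar V_k-U|\le|W_k|^2/\lambda_1^2.$$

We use this $U$, and $X=\bar X_k$, to define $f_i$ and $X_i^{(s)}$.

To absorb the noise in a round with $T$ steps, set

$$Y_t=X_t+\eta\big(S_t-\tfrac tTS_T\big)U^\top D.$$

Then $Y_0=X_0$, $Y_T=X_T$, and

$$Y_{t+1}=Y_t-\eta\big(\nabla f_i(Y_t)+e_t\big)D,\tag{4}$$

where

$$e_t=G_t(V_t-U)^\top+\big(\nabla F_i(X_tV_t)-\nabla F_i(Y_tU)+S_T/T\big)U^\top.$$

In round $l$, (2) gives

$$|X_t-Y_t|\le2h_l\lambda_r\nu_l,\qquad|e_t|\le(|G_t|+L|X_t|)\,|V_t-U|+L|X_t-Y_t|+\nu_l.\tag{5}$$

Let $\lambda_*=\lambda^\circ/(re^{r+1})$, and let $C_1\ge1$ be a constant to be fixed after Lemma A.3. Call round $k$ *regular* if, for every $k'\le k$,

$$\lambda_{\min}(D_{k'})\ge\lambda_*,\qquad\lambda_{\max}(D_{k'})^2\le\|A_0\|^4+C_1^2k'.$$

Round $0$ is regular.

**Lemma A.2.** There are constants $R,C$, independent of $C_1$, with the following property. Let round $k$ be regular, and let $l\ge k$ satisfy $h_k+\dots+h_l\le2$. In the frame of round $k$, the iterates of round $l$ satisfy

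$$|X_t|,|Y_t|\le R,\qquad|V_t-U|\le C/\lambda_1,\qquad|e_t|+|X_t-Y_t|\le C(1/\lambda_1+C_1\omega_l).$$

*Proof.* Regularity gives $\lambda_r\le C_1a_l$. Hence $\eta_l\lambda_r\le C_1\omega_l\le1/(2L)$ and $|X_t-Y_t|\le2C_1\omega_l\le1$. Put $g=1+\max_i|\nabla F_i(0)|$.

First suppose that $|W_k|\le R'$ for a given constant $R'$. We show by induction on the steps that

$$|Y_t|\le\Gamma\big(g+R'e^{-\mu\lambda_1H/8}\big),\qquad\|V_t\|\le2,\tag{6}$$

where $H$ is the total step size since the start of round $k$. While (6) holds, $X_t$ and $G_t$ are bounded in terms of $R'$. By (3), each step then moves $V_t$ by $O(\eta/\lambda_1)$. Since $H\le2$, we get $|V-U|=O(1/\lambda_1)$ up to and including the next step. By (5), $|e_t|\le1$ once $\lambda_*$ is large and $c^\circ$ is small. Lemma A.1(b), applied to (4), gives (6) at the next step.

It remains to bound $W_k$. Let $R_0=4\Gamma g$, and split all rounds into consecutive blocks of total step size between $1$ and $2$. If a block starts at a regular round with $|W|\le R_0$, then by (6) it ends with

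$$|W|\le2\Gamma\big(g+R_0e^{-\mu\lambda_*/8}\big)\le R_0.$$

Inside the block, $|W|\le R_1:=2\Gamma(g+R_0)+2$. Since $W_0=0$, induction over blocks gives $|W_k|\le R_1$. Now apply the first part with $R'=R_1$, and use (5). ∎

The bound on $W_k$ uses (2) only in rounds before $k$.

### A.4 Growth of the imbalance

For a round $l$ as in Lemma A.2, define

$$\bar G_i=\frac1{T_l}\sum_{t<T_l}G_tV_t^\top=\frac1{T_l}\sum_{t<T_l}\big(\nabla f_i(Y_t)+e_t\big),\qquad\mathcal C_l=\operatorname{Cov}(\bar G_i).$$

Client $i$ ends the round at $X_T^i=\bar X_l-h_l\bar G_iD$, and $0\preceq\mathcal C_l\preceq CI$.

**Lemma A.3.** In this setting,

$$D^{1/2}(D_{l+1}-D_l)D^{1/2}=\operatorname{Cov}(X_T^i)+O(h_l^2+C_1^2\omega_l^2),\tag{7}$$

$$D^{-1/2}(D_{l+1}-D_l)D^{-1/2}=h_l^2\big(\mathcal C_l+O(\nu_l^2+\lambda_1^{-2})\big).\tag{8}$$

Moreover, $D_{l+1}-D_l\preceq C_2D^{-1}$, with $C_2$ independent of $C_1$.

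*Proof.* We have $D^{1/2}\Delta A_t=-\eta_lX_t^\top G_t=O(\eta_l)$. Put $\Delta X_t=-\eta_lG_tV_t^\top D$. By Lemma 4.1, the left side of (7) equals

$$\operatorname{Cov}(X_T^i)-\operatorname{Av}\sum_t\Delta X_t^\top\Delta X_t+O(h_l^2).$$

The middle term is $O(h_l^2\lambda_r^2/T_l)=O(C_1^2\omega_l^2)$, which gives (7). Multiplied on both sides by $D^{-1}$, it is $O(h_l^2/T_l)$, which gives (8). It is also negative semidefinite, and $\operatorname{Cov}(X_T^i)\preceq R^2I$. This gives the last claim. ∎

Take $\lambda_*^2\ge C_2$. Then $0\prec D_{k+1}\preceq(\lambda_r+C_2/\lambda_r)I$, so $\lambda_{\max}(D_{k+1})^2\le\lambda_r^2+3C_2$. We now fix $C_1^2=\max\{1,3C_2\}$. The upper bound in the definition of regularity then propagates automatically, and only the lower bound needs proof.

Write $\tau_j=h_k\lambda_j$ for the effective round length in direction $j$, and $\beta_k=1/\lambda_1+\omega_k$. By compactness, there is $\zeta>0$ such that both families of vectors in Assumption 3.5 have $\operatorname{sd}\ge\zeta$ whenever $|X|\le R$. The matrices $X_i^{(s)}$ are also bounded there.

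**Lemma A.4 (Separated scales).** Let round $k$ be regular. Suppose $\tau_j\le\epsilon$ for $j\le s$ and $\tau_j\ge\Lambda$ for $j>s$. Then in round $k$,

$$|X_T^i-X_i^{(s)}|+\frac1{T_k}\sum_{t<T_k}|X_t^i-X_i^{(s)}|+\big|\bar G_i-\nabla f_i(X_i^{(s)})\big|\le C(\epsilon+1/\Lambda+\beta_k).$$

*Proof.* By (4), the first $s$ columns of $Y_t$ move by $O(\epsilon)$. The remaining columns of $Y_t-X_i^{(s)}$ follow the recursion of Lemma A.1. Here $\varphi$ is $f_i$ with its first $s$ columns frozen and the rest centered at the minimizer, so $\nabla\varphi(0)=0$ and $g=O(\epsilon+\beta_k)$. Therefore

$$|Y_t-X_i^{(s)}|\le C\big(\epsilon+\beta_k+e^{-\mu\Lambda t/(8T_k)}\big).$$

The exponential is $O(1/\Lambda)$ at $t=T_k$, and its average over $t$ is $O(1/\Lambda+1/T_k)$. Finally, $1/T_k\le\beta_k$ and $|e_t|+|X_t-Y_t|=O(\beta_k)$. ∎

Fix $\epsilon_0<1<\Lambda$ so that this error is at most $\zeta/2$ when $\epsilon=\epsilon_0$ and $\beta_k$ is small. Under the hypotheses of Lemma A.4 with these values,

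$$z^\top\mathcal C_kz\ge\zeta^2/4\quad\text{for unit }z\text{ supported on the first }s\text{ coordinates},\tag{9}$$

$$\operatorname{Cov}(X_T^i)\succeq(\zeta^2/4)I\quad\text{if }s=0.\tag{10}$$

At intermediate scales, clients might agree by accident in one round. The next lemma shows that they cannot keep agreeing.

**Lemma A.5 (Persistent disagreement).** Assume (1). There are constants $\ell\in\mathbb N$ and $c_1>0$ such that, if round $k$ is regular and $\tau_1<\Lambda$, then

$$\sum_{l=k}^{k+\ell-1}\Big(\frac1r(\mathcal C_l)_{11}+\sum_j\frac{\tau_j}{(1+\tau_j)^2}(\mathcal C_l)_{jj}\Big)\ge c_1.$$

*Proof.* Once $\ell$ is fixed, we take $c^\circ$ small enough that these rounds have total step size at most $2$ and satisfy $h_l\in[h_k/2,h_k]$. If no $\tau_j$ lies in $(\epsilon_0,\Lambda)$, then (9) applies with $s\ge1$ and we are done. So assume that some $\tau_j$ does.

**Step 1: find a gap between scales.** We will choose constants $\epsilon_0>\epsilon_1>\dots>\epsilon_r>0$ recursively. By the pigeonhole principle, some interval $(\epsilon_{q+1},\epsilon_q]$ with $0\le q<r$ contains no $\tau_j$. Let $s$ be the number of $\tau_j$ that are at most $\epsilon_{q+1}$. Then $\epsilon_q<\tau_{s+1}<\Lambda$.

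**Step 2: each client contracts toward its own optimum.** Write $[\cdot]=[\cdot]_{s+1}$, and consider $\ell_q$ rounds starting at $k$. During them, the first $s$ columns move by $O(\ell_q\epsilon_{q+1})$. Apply Lemma A.1(a) to the remaining columns, centered as in Lemma A.4, and iterate over one round. This gives

$$[X_T^i-X_i^{(s)}]\le\theta_q[\bar X_l-X_i^{(s)}]+b,$$

where $\theta_q=e^{-\mu\epsilon_q/8}$ and $b=C(\ell_q\epsilon_{q+1}+1/\lambda_*+c^\circ)$. Define

$$d_l^2=\operatorname{Av}[\bar X_l-X_i^{(s)}]^2,\qquad v_l^2=\operatorname{Av}[X_T^i-\bar X_{l+1}]^2.$$

The triangle inequality gives $d_{l+1}\le\theta_qd_l+b+v_l$. Also $d_k\le C_3$ for a constant $C_3$. Assumption 3.5(a), applied to column $s+1$, gives $d_l\ge\zeta$. Summing,

$$\sum_{l=k}^{k+\ell_q-1}v_l\ge\ell_q\big((1-\theta_q)\zeta-b\big)-C_3.$$

Choose $\ell_q$ so that $\ell_q(1-\theta_q)\zeta/2\ge C_3+1$. Then choose $\epsilon_{q+1}$, and later $1/\lambda_*$ and $c^\circ$, so small that $b\le(1-\theta_q)\zeta/2$. This defines the recursion, and we set $\ell=\max_q\ell_q$. The sum is now at least $1$, so $v_l\ge1/\ell$ for some $l$.

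**Step 3: locate the disagreement.** In that round, column $j$ of $X_T^i$ has squared standard deviation at most $\min\{R^2,\tau_j^2(\mathcal C_l)_{jj}\}$. So some $j>s$ satisfies

$$\frac\Lambda{\tau_j}\min\{R^2,\tau_j^2(\mathcal C_l)_{jj}\}\ge\frac1{r\ell^2}.$$

Thus $\tau_j\le\Lambda R^2r\ell^2$ and $\tau_j(\mathcal C_l)_{jj}\ge1/(\Lambda r\ell^2)$. This bounds one term of the sum from below, and all the other terms are nonnegative. ∎

### A.5 Completing the proof

**Step 1: every direction becomes personalized.** Consider the potential

$$\mathcal L_k=-\log\operatorname{tr}D_k^{-1}-\operatorname{tr}(I+h_kD_k)^{-1}.$$

It satisfies

$$\log\lambda_{\min}(D_k)-\log r-r\le\mathcal L_k\le\log\lambda_{\min}(D_k).\tag{11}$$

Let round $k$ be regular and $k<k'\le k+\ell$. By (8), $D_{k'}=D^{1/2}(I+E)D^{1/2}$ with

$$E=\sum_{l=k}^{k'-1}h_l^2\mathcal C_l+O\big(\ell h_k^2(c^\circ+\lambda_*^{-2})\big)=O(\ell h_k^2).$$

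By (1), $h_{k'}D_{k'}=h_kD^{1/2}(I+E')D^{1/2}$ with $E'=E+O(\ell c^\circ h_k^2)$. Expanding the two inverses gives

$$\mathcal L_{k'}-\mathcal L_k=\sum_j\frac{\lambda_j^{-1}}{\operatorname{tr}D^{-1}}E_{jj}+\sum_j\frac{\tau_j}{(1+\tau_j)^2}E'_{jj}+O(\|E\|^2+\|E'\|^2).$$

The remainder is uniform in $D$. For the first trace, this is because the weights sum to one. For the second, it is because

$$I+h_{k'}D_{k'}=(I+h_kD)^{1/2}(I+QE'Q)(I+h_kD)^{1/2},\qquad Q^2=h_kD(I+h_kD)^{-1}\preceq I.$$

The weight of $E_{11}$ is at least $1/r$. The terms involving $\mathcal C_l$ are nonnegative, and all other terms total $O(\ell^2(c^\circ+\lambda_*^{-2})h_k^2)$. We make this at most $\min\{c_1h_k^2/8,\,1/2\}$. Then $\mathcal L_{k'}\ge\mathcal L_k-1/2$. If in addition $\tau_1<\Lambda$, Lemma A.5 gives

$$\mathcal L_{k+\ell}-\mathcal L_k\ge\frac{c_1}8h_k^2\ge c_2\sum_{l=k}^{k+\ell-1}h_l^2,\qquad c_2=\frac{c_1}{8\ell}.$$

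Let $k_1$ be the first round with $h_k\lambda_{\min}(D_k)\ge\Lambda$, or $\infty$ if there is none. Suppose $k\le k_1$ and round $k-1$ is regular. Split the preceding rounds into windows of length $\ell$ and a remainder. The two bounds above and (11) give, for small $c^\circ$,

$$\log\lambda_{\min}(D_k)\ge\mathcal L_0-1+c_2\sum_{l<k}h_l^2\ge\log\lambda_*+c_2\sum_{l<k}h_l^2.$$

So round $k$ is regular, and by induction so are all rounds up to $k_1$.

Condition (1) gives $\log h_k\ge\log h_0-\frac{c^\circ}2\sum_{l<k}h_l^2$. For $c^\circ\le c_2$, it follows that

$$h_k\lambda_{\min}(D_k)\ge h_0\lambda_*\exp\Big(\frac{c_2}2\sum_{l<k}h_l^2\Big)\qquad(k\le k_1).$$

Since $h_l^{-2}\le h_0^{-2}+c^\circ l$, the sum diverges. Hence $k_1<\infty$, and $\sum_{l<k_1}h_l^2\le C\log(1/h_0)$.

**Step 2: personalization persists.** Suppose round $k$ is regular and $\tau_1\ge\Lambda$. By (7) and (10), $D_{k+1}\succeq D+(\zeta^2/8)D^{-1}$. For large $\lambda_*$, this gives

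$$\lambda_{\min}(D_{k+1})^2\ge\lambda_1^2+\zeta^2/4.$$

If $\Lambda^2c^\circ\le\zeta^2/4$, then (1) shows that the right side is at least $\Lambda^2h_{k+1}^{-2}$. So both properties hold in round $k+1$, and hence for all $k\ge k_1$.

Together with the upper bound from regularity, this gives $c\sqrt k\,I\preceq D_k\preceq C\sqrt k\,I$ for large $k$. Since $B_k^\top B_k\preceq R^2D_k^{-1}$, the same holds for $A_kA_k^\top$. Lemma A.2 bounds all models. This proves part 1.

**Step 3: the subspace descends $\Psi$.** For $V$ of full row rank, let $\psi(V)=\operatorname{Av}\min_XF_i(XV)$. This is $\Psi$ evaluated at the row space of $V$, and it is $C^\infty$ by the implicit function theorem. Moreover,

$$\nabla\psi(U)=\operatorname{Av}X_i^{(0)\top}\nabla F_i(W_i(P_k)),\qquad|\nabla\psi(U)|=\mathcal G_\Psi(P_k).$$

For large $k$ we have $h_k\sqrt k\ge1$ and $a_k\le2\sqrt k$, so $\beta_k+1/\tau_1=O(\kappa_k)$. Apply Lemma A.4 with $s=0$, $\epsilon=0$ and $\tau_1$ in place of $\Lambda$. Since $X_i^{(0)}U=W_i(P_k)$ and $V_t=U+O(\kappa_k)$,

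$$W_T^{i,k}=W_i(P_k)+O(\kappa_k),\qquad W_{k+1}=\bar W(P_k)+O(\kappa_k).\tag{12}$$

Also,

$$X_t^\top G_t=X_i^{(0)\top}\big(\nabla F_i(W_i(P_k))+\xi_t\big)+O\big(|X_t-X_i^{(0)}|+\kappa_k\big).$$

Summing the second equation of (3), and using (2) and Lemma A.4, we get

$$\bar V_{k+1}=\bar V_k-h_kD^{-1}\big(\nabla\psi(U)+O(\kappa_k)\big).$$

Put $\chi_k=h_k/\sqrt k$. The eigenvalues of $h_kD^{-1}$ lie in $[c\chi_k,C\chi_k]$, and $\chi_k\le\kappa_k$. Taylor's theorem near $U$ yields

$$\Psi(P_{k+1})\le\Psi(P_k)-\chi_k\big(c\,\mathcal G_\Psi(P_k)^2-C\kappa_k\big),\qquad|P_{k+1}-P_k|\le C\chi_k.\tag{13}$$

Here $\chi_k\to0$ and $\sum_k\chi_k=\infty$. As $\bar W$ is Lipschitz, (12) and (13) prove the claims about $W_k$ and $W_T^{i,k}$.

**Step 4: the gradient stays small.** Fix $\varepsilon>0$. If $\kappa(\varepsilon)$ is small, then for large $k$, (13) decreases $\Psi$ by at least $c\varepsilon^2\chi_k$ whenever $\mathcal G_\Psi(P_k)\ge\varepsilon/2$.

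Suppose $\mathcal G_\Psi(P_k)\ge\varepsilon$ at such a round. Since $\Psi$ is bounded and $\sum\chi_k=\infty$, the gradient norm later falls below $\varepsilon/2$. Since $\mathcal G_\Psi$ is Lipschitz, the $\chi_l$ before this first happens sum to at least $c\varepsilon$. So $\Psi$ drops by at least $\Delta:=c\varepsilon^3$.

By Sard's theorem, we can choose regular values $y_0<\dots<y_J$ of $\Psi$ with gaps less than $\Delta$, such that $y_0<\min\Psi$ and $y_J>\max\Psi$. By compactness, there is $b>0$ such that $\mathcal G_\Psi\ge b$ wherever $|\Psi-y_j|\le b$ for some $j$. Decrease $\kappa(\varepsilon)$ so that, for large $k$, (13) does not increase $\Psi$ at such points.

For large $k$, one round changes $\Psi$ by less than $b$. Therefore $\Psi(P_k)\le y_j$ implies $\Psi(P_{k+1})\le y_j$. So $\Psi(P_k)$ eventually stays in a single interval $(y_{j-1},y_j]$, where it cannot drop by $\Delta$. Hence $\mathcal G_\Psi(P_k)<\varepsilon$ for all large $k$. ∎

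## B Proof of Theorem 4.3

We use a standard dimension count. Let $\mathcal N$ be a smooth manifold, and let $\Phi(x,\Theta)$ be a smooth map on $\mathcal N\times\mathbb R^d$. Let $\mathcal Z$ be a set of zeros of $\Phi$ at which $\operatorname{rank}\partial_\Theta\Phi>\dim\mathcal N$. Near each of its points, $\mathcal Z$ lies in a submanifold of dimension $d-1$, cut out by $\dim\mathcal N+1$ components of $\Phi$. Countably many such submanifolds cover $\mathcal Z$, so its projection to $\mathbb R^d$ is null. All minimizers below are smooth in their parameters by the implicit function theorem.

**Step 1: disagreement is generic.** Fix $s$. Let $\mathcal N$ be the manifold of pairs $(U,X)$, whose dimension is less than $r(m+n)$. After rotating within the two groups of coordinates, we may take $z$ to be the last coordinate vector in (a) and the first in (b). Let $\Phi$ list the differences between the vector of client $i$ and that of client $1$, for $i\ge2$.

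In case (a), the free columns of $X_i^{(s)}$ are a diffeomorphic function of the last $r-s$ columns of $\Theta_iU^\top$. In case (b), adding $yz^\top U$ to $\Theta_i$ leaves $X_i^{(s)}$ unchanged and shifts $\nabla f_i(X_i^{(s)})z$ by $-y$. In both cases, $\partial_\Theta\Phi$ has rank $(M-1)m>\dim\mathcal N$. This proves part 1.

**Step 2: the two stationary sets are generically disjoint.** Take $\mathcal N=\mathrm{Gr}$, of dimension $r(n-r)$. Write $W_i=W_i(P)$ and $\bar W=\bar W(P)$, and define

$$\Phi_1=\operatorname{Av}W_i^\top\nabla F_i(W_i),\qquad\Phi_2=\bar W^\top\nabla f(\bar W),\qquad\Phi_3=\bar W.$$

Consider a pair $(P,\Theta)$ at which Assumption 3.5 holds and $\Phi_1=\Phi_2=0$. Perturb each $\Theta_i$ by a matrix $Z_i$ with $Z_iP=0$. This leaves every $W_i$ unchanged. It changes $\Phi_1$ by $-\operatorname{Av}W_i^\top Z_i$ and $\Phi_2$ by $-\bar W^\top\operatorname{Av}Z_i$.

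Take $Z_i=(W_i-\bar W)Q$ with $Q=PQ(I-P)$. Then $\Phi_2$ and $\Phi_3$ are unchanged, and $\Phi_1$ changes by $-\operatorname{Cov}(W_i)Q$. By Assumption 3.5(a) with $s=0$, this is injective in $Q$, so it contributes rank $r(n-r)$. There is always one more direction:

- If $\bar W\ne0$, then since $r<n$, some common perturbation $Z_i=Z$ with $ZP=0$ changes $\Phi_2$.
- If $\bar W=0$, then perturbing $\Theta_1$ by $Z=ZP\ne0$ changes $\Phi_3$ to first order.

Apply the dimension count to $(\Phi_1,\Phi_2)$ in the first case and to $(\Phi_1,\Phi_3)$ in the second. For almost every $\Theta$, no $P$ satisfies both $\mathcal G_\Psi(P)=0$ and $\mathcal G_f(\bar W(P),P)=0$.

**Step 3: a uniform gap.** If $\bar W(P)$ minimizes $f$ over matrices of rank at most $r$, then $\mathcal G_f(\bar W(P),P)=0$. So the continuous function

$$\mathcal G_\Psi(P)+\min\Big\{\mathcal G_f(\bar W(P),P),\ f(\bar W(P))-\min_{\operatorname{rank}W\le r}f(W)\Big\}$$

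is positive on the compact set $\mathrm{Gr}$, and hence bounded away from zero. Theorem 4.2 with small $\varepsilon$, together with uniform continuity on bounded sets, proves part 2. ∎

## C Proof of Theorem 5.1

Let $N$ be the first round in which (2) fails. Then $\mathbb P(N=\infty)\ge1-\delta$, and the event $\{N\ge k\}$ is determined before round $k$. Put $H_k=\sum_{l\le k}h_l$ and $Z_k=\nabla f(W_k)$, and define

$$q_k=|Z_kA_k^\top|^2+|B_k^\top Z_k|^2.$$

Let $\bar\xi_k$ be the noise of round $k$, averaged over steps and clients.

### Case (a): fast decay

**Step 1: the factors grow slowly.** In a regular round $k<N$, we have $\tau_r\le C_1c^\circ\le\epsilon_0$. Then (9) with $s=r$, together with (8), gives

$$D_k\preceq D_{k+1}\preceq(1+Ch_k^2)D_k.$$

So all rounds $k\le N$ are regular, and their models $W_k$ are bounded.

Since $h_l\le c^\circ/\sqrt{l+1}$, we have $1+H_l\le3\sqrt{l+1}$, and hence $h_l\le3c^\circ/(1+H_l)$. It follows that $\sum_{l\le k}h_l^2\le3c^\circ\log(1+H_k)$. For small $c^\circ$,

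$$\lambda_{\max}(D_k)\le\bar\lambda_k:=\|A_0\|^2(1+H_k)^{1/4}\qquad(k\le N).$$

**Step 2: descent.** On $\{N\ge k\}$, the quantity $h_k\lambda_r$ is small. By (3) and $|\xi|\le\sigma$, both $X$ and $V$ move by $O(h_k\lambda_r)$ in round $k$, whether or not (2) holds in that round. Therefore

$$\bar X_{k+1}-\bar X_k=-h_k\big((Z_k+\bar\xi_k)\bar V_k^\top+O(h_k\lambda_r)\big)D,$$

$$\bar V_{k+1}-\bar V_k=-h_kD^{-1}\big(\bar X_k^\top(Z_k+\bar\xi_k)+O(h_k\lambda_r)\big).$$

Taylor's theorem for $(X,V)\mapsto f(XV)$ gives

$$f(W_{k+1})\le f(W_k)-h_kq_k-h_k\big\langle Z_kA_k^\top A_k+B_kB_k^\top Z_k,\ \bar\xi_k\big\rangle+Ch_k^2\bar\lambda_k^2.\tag{14}$$

The inner product has conditional mean zero, and $\mathcal G_f(W_k,P_k)^2\le C\bar\lambda_kq_k$. Multiply (14) by $\mathbf 1\{N\ge k\}$, sum over $k\le K$ and take expectations. For any $K_0<K$,

$$(H_K-H_{K_0})\,\mathbb E\Big[\mathbf 1\{N=\infty\}\inf_{k>K_0}\mathcal G_f(W_k,P_k)^2\Big]\le C\bar\lambda_K^3\Big(1+\sum_{k\le K}h_k^2\Big).\tag{15}$$

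By Step 1, the right side is $o(H_K)$. Letting $K\to\infty$ shows that the infimum vanishes almost surely on $\{N=\infty\}$, for every $K_0$. This proves (a).

### Case (b): normalization

Each round now starts with $A_kA_k^\top=I$, so $|B_k|=|W_k|$. Let

$$R_2=(1+|\nabla f(0)|)/\mu,\qquad f^\circ=1+\max_{|W|\le R_2}f(W).$$

We show by induction that $f(W_k)\le f^\circ$ for $k\le N$. This holds for $k=0$. If it holds at round $k$, both factors are bounded and move by $O(h_k)$ during the round. The averaged $A$ therefore has full row rank, and (14) holds with $\bar\lambda_k=1$.

For $k<N$ we have $|\bar\xi_k|\le\nu_k\le c^\circ$, so (14) gives $f(W_{k+1})\le f(W_k)-h_k(q_k-1)$. If $|W_k|\le R_2$, the right side is at most $f^\circ$. Otherwise, strong convexity gives

$$|Z_kP_k|\,|W_k|\ge\langle Z_k,W_k\rangle\ge\mu|W_k|^2-|\nabla f(0)|\,|W_k|\ge|W_k|.$$

Then $q_k\ge1$ and $f$ does not increase. This completes the induction.

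Thus (15) holds with $\bar\lambda_K=1$. Since $h_k\to0$, its right side is $o(H_K)$, and we conclude as in case (a). ∎
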